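# One Observation per Trajectory: A Sharp Threshold for the Learned Temperature in Linear Gaussian Input Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Input Inference for Control (I2C) reads a quadratic cost as a Gaussian likelihood and learns its scale by Expectation Maximization (EM). The same scale sets how optimistic the controller is about the process noise. We ask how much true cost this learned optimism adds. The EM update divides a count $\nu$ by the posterior expected cost, and I2C takes $\nu$ to be the number of scalar observations in a trajectory.

We consider fully observed linear Gaussian problems with penalized inputs, a cost bounded away from zero, and exact inference with feedback priors. The answer has a sharp threshold at $\nu=1$. For $\nu\le1$, the true cost of the EM iterates converges, from every nondegenerate initialization, to at most $e/2\approx1.36$ times the optimum. This holds for every horizon, dimension and noise level, and $e/2$ is the best constant at $\nu=1$. For every $\nu>1$ the ratio is unbounded, already for scalar systems. With the original count, on any unstable but stabilizable time-invariant regulator with full-rank noise, the self-consistent gains vanish as the horizon grows and their cost grows exponentially.

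## 1 Introduction

Control-as-inference replaces the minimization of a cost $C$ by conditioning on a likelihood proportional to $e^{-\alpha C/2}$. Conditioning acts on the disturbances as well as on the inputs, so the controller plans as if the noise will help it [2, 3]. The strength of this optimism is set by $\alpha$, an inverse temperature that we simply call the temperature.

In I2C, introduced by Watson, Abdulsamad and Peters [1], the goal is a noisy observation of the trajectory and $\alpha$ is the precision of that noise. It can therefore be estimated. With $T$ timesteps and $d_z$ observed coordinates per step, the M-step is
$$
\alpha\leftarrow\frac{\nu}{\mathbb E_q[C]},\qquad \nu=Td_z, \tag{1}
$$
where $q$ is the posterior over trajectories. This closes a loop. A larger $\alpha$ makes the posterior more optimistic, which lowers the predicted cost, which raises $\alpha$ again. Later work identifies the loop as an adaptive risk sensitivity [4], but does not bound its effect on the cost actually incurred.

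This work asks where the loop stops, and how good the controller is there. The count $\nu$ is not a property of the control problem, since appending zero coordinates to the observation changes $d_z$ and leaves the cost unchanged. We therefore treat $\nu$ as a parameter. Let $\rho(\nu)$ be the worst ratio of the limiting true cost to the optimal cost, over the linear Gaussian problems of Section 2.1 with feedback priors. We prove the following.

| Count | Worst-case ratio |
|---|---|
| $0<\nu<1$ | $1+\frac{\nu^2}{150}\le\rho(\nu)\le\min\left\{\frac e2,\ 1+\frac{\nu^2}{4(1-\nu)}\right\}$ |
| $\nu=1$ | $\rho(1)=e/2$ |
| $\nu>1$ | $\rho(\nu)=\infty$ |

In that setting, there are three contributions.

A **cost certificate**: for $\nu\le1$, the likelihood of any policy gives an upper bound on its true expected cost, and EM decreases this bound monotonically.

A **performance guarantee**: for $\nu\le1$ the self-consistent temperature is unique, EM finds it, and the resulting controller is within $e/2$ of optimal.

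A set of **matching examples**: neither the constant nor the threshold can be improved, and the count $Td_z$ fails exponentially on unstable time-invariant regulators with full-rank noise.

## 2 Input Inference with a Learned Temperature

### 2.1 The Linear Gaussian Model

We use the model of [1]. The initial state $x_0$ is known, and
$$
x_{t+1}=A_tx_t+B_tu_t+a_t+\eta_t,\qquad \eta_t\sim\mathcal N(0,\Sigma_{\eta_t}),\qquad 0\le t<T,
$$
with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, and independent, possibly degenerate, disturbances. The cost is
$$
C=\sum_{t=0}^Tc_t,\qquad c_t=|z_t-E_tx_t-F_tu_t-e_t|^2_\Theta,
$$
where $|y|_\Theta^2=y^\top\Theta y$, $\Theta\succ0$ and $F_T=0$. Two assumptions hold throughout.

- **(A1)** Inputs are penalized: $F_t$ has full column rank for $t<T$.
- **(A2)** $C\ge c_{\min}>0$ on every trajectory.

Both hold for a regulator with positive definite weights that starts away from its goal.

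A policy $\pi$ draws $u_t\sim\mathcal N(K_tx_t+k_t,\Sigma_t)$ with $\Sigma_t\succeq0$. The *closed-loop class* contains all such policies, and the *open-loop class* contains those with $K_t=0$. The true cost is $J(\pi)=\mathbb E_\pi[C]$, and $J^*$ is its minimum over the class in use. In the closed-loop class, $J^*$ is the Linear Quadratic Gaussian (LQG) optimum.

For a count $\nu>0$, define
$$
\Phi_\pi(\alpha)=-2\log\mathbb E_\pi\big[e^{-\alpha C/2}\big],\qquad \ell(\pi,\alpha)=\nu\log\alpha-\Phi_\pi(\alpha). \tag{2}
$$
For $\nu=Td_z$, $\ell$ is twice the marginal log-likelihood of [1], up to a constant. EM starts from any $\alpha_0>0$ and any policy $\pi^0$ in the class with all $\Sigma_t\succ0$.

**Expectation Step.** Compute the exact posterior $q_i\propto p_{\pi^i}\,e^{-\alpha_iC/2}$, where $p_\pi$ is the trajectory law under $\pi$.

**Maximization Step.** Set $\alpha_{i+1}=\nu/\mathbb E_{q_i}[C]$. As in [1], the update ratio may be limited, by clipping to $[\alpha_i/\delta_\alpha,\ \delta_\alpha\alpha_i]$ for a fixed $\delta_\alpha>1$. The next policy is the conditional $q_i(u_t\mid x_t)$ in the closed-loop class, as in [4, 5]. In the open-loop class it is the marginal $q_i(u_t)$, as in Algorithm 1 of [1]. Our open-loop statements concern these recycled input distributions, and not the feedback gains that [1] extracts afterwards.

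**Self-Consistent Controllers.** For fixed $\alpha$, let $\pi_\alpha$ minimize $\Phi_\pi(\alpha)$ over the class. In the closed-loop class this is the risk-seeking controller of Jacobson [6, 7] (Appendix A). Put
$$
f(\alpha)=\min_\pi\Phi_\pi(\alpha),\qquad n(\alpha)=\alpha f'(\alpha).
$$
Lemma 1 below shows that $f$ is smooth and that $J(\pi_\alpha)$ does not depend on the choice of minimizer. Since $\Phi_{\pi_\alpha}\ge f$ everywhere, with equality at $\alpha$, the two functions are tangent there:
$$
\Phi_{\pi_\alpha}(\alpha)=f(\alpha),\qquad \mathbb E_q[C]=\Phi'_{\pi_\alpha}(\alpha)=f'(\alpha). \tag{3}
$$
Thus the update (1) leaves $\alpha$ unchanged under $\pi_\alpha$ exactly when $n(\alpha)=\nu$. We call such a temperature *self-consistent*. One always exists, because $n(0^+)=0$ and $n(\alpha)\ge\alpha c_{\min}$.

### 2.2 The Likelihood as an Upper Bound on the Cost

Jensen's inequality gives $\Phi_\pi(\alpha)\le\alpha J(\pi)$, so the marginal likelihood ordinarily bounds the true cost from below. With a count of at most one it also gives an upper bound. Let $\gamma_\nu=(1-\nu)^{(1-\nu)/\nu}\le1$, with $\gamma_1=1$.

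**Proposition 1.** *Let $0<\nu\le1$. For every policy $\pi$ and every $\alpha>0$,*
$$
1+\alpha J(\pi)\le e^{\Phi_\pi(\alpha)}\qquad\text{and}\qquad J(\pi)\le\nu\gamma_\nu\,e^{-\ell(\pi,\alpha)/\nu}. \tag{4}
$$
*If $(\pi,\alpha)$ maximizes $\ell$ over $\mathcal P\times(0,\infty)$, where $\mathcal P$ is any set of linear Gaussian policies, then $J(\pi)\le e\gamma_\nu\inf_{\mathcal P}J$.*

*Proof.* Stack the weighted residuals into one vector $r$, so that $C=|r|^2$ and $r\sim\mathcal N(m,\Sigma_r)$. A Gaussian integral gives
$$
\Phi_\pi(\alpha)=\log\det(I+\alpha\Sigma_r)+\alpha\,m^\top(I+\alpha\Sigma_r)^{-1}m. \tag{5}
$$
Let $\tau=\alpha\operatorname{tr}\Sigma_r$. The determinant is at least $1+\tau$, and $I+\alpha\Sigma_r\preceq(1+\tau)I$. Hence
$$
e^{\Phi_\pi(\alpha)}\ge(1+\tau)\Big(1+\frac{\alpha|m|^2}{1+\tau}\Big)=1+\alpha J(\pi).
$$
The weighted arithmetic-geometric mean inequality gives $1+y\ge(y/(\nu\gamma_\nu))^\nu$, and the second bound follows.

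For any $\pi'\in\mathcal P$, take $\alpha'=\nu/J(\pi')$. Jensen's inequality gives $\ell(\pi',\alpha')\ge\nu\log\big(\nu/(eJ(\pi'))\big)$. A maximizer has at least this likelihood, and (4) completes the proof. ∎

At $\nu=1$ the certificate reads $J\le e^{-\ell}$. The set $\mathcal P$ need not be convex, so the factor $e$ applies to global maximizers over sparse or bounded gains.

### 2.3 The Guarantee for the EM Iteration

For the two full policy classes, EM reaches the global maximum and the factor $e$ improves to $e/2$.

**Theorem 1.** *Assume (A1) and (A2), let $0<\nu\le1$, and take either policy class. There is exactly one self-consistent temperature $\alpha^*$. From every initialization of Section 2.1, $\alpha_i\to\alpha^*$ and $J(\pi^i)\to J(\pi_{\alpha^*})$. Moreover,*
$$
J(\pi_{\alpha^*})\le\min\Big\{\frac e2,\ 1+\frac{\nu^2}{4(1-\nu)}\Big\}\,J^*, \tag{6}
$$
*where the second entry is omitted at $\nu=1$.*

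The two costs in (6) are the slopes at zero of $\Phi_{\pi_{\alpha^*}}$ and $f$, which are tangent at $\alpha^*$. We show that both functions lie in one restricted family, and that tangency within this family controls the slopes at zero.

Call a nonzero finite measure $\mu$ *gapless* if, for some $\bar s\ge0$, it is supported on $[0,\bar s]$ and dominates Lebesgue measure on that interval. Its transform is
$$
\hat\mu(\alpha)=\int\frac{\alpha}{1+\alpha s}\,\mu(ds).
$$

**Lemma 1.** *Each $\Phi_\pi$ is the transform of a gapless measure of mass $J(\pi)$. In either class, $f$ is the transform of a gapless measure of mass $J^*$. All minimizers of $\Phi_\pi(\alpha)$ in the class have the same true cost.*

The statement about $f$ is the substantial one. It uses the fact that the controller's information is nested in time.

**Lemma 2.** *Let $\mu$ be gapless, and suppose that $\nu:=\alpha\hat\mu'(\alpha)\le1$ at some $\alpha>0$.*

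1. *The function $a\mapsto a\hat\mu'(a)$ has positive derivative at $\alpha$.*
2. *If the transform of another gapless measure $\tilde\mu$ is tangent to $\hat\mu$ at $\alpha$, then the mass of $\tilde\mu$ is at most the factor in (6) times the mass of $\mu$.*

**Lemma 3.** *For any $\nu>0$ and either class, a subsequence of the EM iterates converges to a pair $(\bar\pi,\bar\alpha)$ with $\Phi_{\bar\pi}(\bar\alpha)=f(\bar\alpha)$ and $n(\bar\alpha)=\nu$. If the self-consistent temperature is unique, then $\alpha_i\to\bar\alpha$ and $J(\pi^i)\to J(\pi_{\bar\alpha})$.*

The lemmas are proved in Appendix B.

*Proof of Theorem 1.* By Lemma 1 and part 1 of Lemma 2, $n'>0$ at every solution of $n=\nu$. There is therefore only one solution, and Lemma 3 gives convergence. The tangency (3) and part 2 of Lemma 2 give (6). ∎

## 3 Worst-Case Results

This section uses the closed-loop class. Define $\rho(\nu)$ as the supremum of $\limsup_iJ(\pi^i)/J^*$ over all problems and initializations of Section 2.1. The proofs are in Appendix C.

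### 3.1 Sharpness of the Constant and of the Threshold

**Theorem 2.** *We have $\rho(1)=e/2$, and $\rho(\nu)=\infty$ for every $\nu>1$. For $\nu\le1$, $\rho(\nu)\ge1+\nu^2/150$. Each lower bound is obtained on problems with $d_x=d_u=1$, time-varying in general, on which EM has the same limiting cost from every initialization.*

The first two examples are integrators with a terminal penalty. As the unavoidable cost $c_{\min}$ tends to zero, the learned temperature diverges and the controller stops acting. At $\nu=1$ this can happen only when doing nothing is already within $e/2$ of optimal. For any larger count it can happen when doing nothing is arbitrarily expensive.

### 3.2 The Original Count on Time-Invariant Systems

Consider $x_{t+1}=Ax_t+Bu_t+\eta_t$ with $x_0\ne0$, a fixed $\Sigma_\eta\succ0$, and
$$
C=\sum_{t<T}\big(|x_t|_Q^2+|u_t|_R^2\big)+|x_T|_Q^2,\qquad Q,R\succ0.
$$
Here $d_z=d_x+d_u$.

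**Theorem 3.** *Let $(A,B)$ be stabilizable and $\nu\ge Td_z$. There is a constant $b>0$, independent of $T$, such that every self-consistent temperature and the gains of its controller satisfy*
$$
\alpha\ge T/b,\qquad \max_t\|K_t\|\le b/T.
$$
*Suppose also that $A$ has spectral radius greater than some $\gamma>1$. Then, for all large $T$, every self-consistent controller has $J(\pi_\alpha)\ge\gamma^{2T}$, and $\limsup_iJ(\pi^i)\ge\gamma^{2T}$ from every initialization. In contrast, $J^*=O(T)$.*

On the same systems, the count $\nu=1$ gives a cost of at most $(e/2)J^*=O(T)$. The theorem covers the linear test system of [1], started away from its goal, once any full-rank noise is added. The constant $b$ grows as the noise shrinks, so the theorem is compatible with good results at a fixed horizon and very small noise.

## 4 Related Work

At a fixed temperature, the connection between posterior policy updates and risk-seeking control is due to Rawlik et al. [3]. Lefebvre [8] develops it as a majorization scheme, and Levine [2] discusses the resulting optimism. The closest work to ours is that of Watson and Peters [4], who interpret the learned $\alpha$ as a risk parameter. Convergence is discussed in [5] in local terms. Syed and Bai [9] extend I2C to constraints and structured gains, and also count every observed coordinate. To our knowledge, none of these works compares the true cost at the learned temperature with the optimum, or studies the role of the count.

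Other methods also adapt a temperature. Reward-weighted regression [10] fits the parameter of the weighting $\tau e^{-\tau C}$ by EM, which is $\nu=2$ in our notation. The rules in [11] choose it to control Monte Carlo error.

Bounds with a similar purpose exist for the risk-averse sign. The entropy of an $H_\infty$ controller bounds its $H_2$ cost [12]. Kaftal, Larson and Weiss [13] show that a single causal approximant can be within $\delta$ of optimal in operator norm and within $\delta/\sqrt{\delta^2-1}$ in Hilbert–Schmidt norm; see also [14]. In those results the risk level is prescribed in advance. Here it has the opposite sign and is selected by the likelihood.

Several of our tools are classical. The determinant formula (8) is a risk-seeking counterpart of the formula for maximum entropy completions of Dym and Gohberg [15]. The second entry in (6) is an instance of the Kantorovich inequality, and Lemma 3 starts from the ascent property of EM [16]. The position of the threshold parallels the fact that moments of a norm under a log-concave law are comparable for all orders above $-1$ [17].

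## 5 Conclusion

For linear Gaussian problems satisfying (A1) and (A2), under exact inference with feedback priors, the learned temperature has a uniform performance guarantee exactly when the M-step counts at most one observation per trajectory. At one observation the worst-case ratio is $e/2$, and the likelihood certifies the true cost. Obtaining this behaviour requires changing one number in the algorithm.

The results concern the limit of EM and say nothing about its speed. For $\nu<1$ we have determined $\rho(\nu)-1$ only up to constant factors. Whether a count of one also helps when inference relies on linearization remains open.

## A The Dynamic Programming Solution at a Fixed Temperature

We recall the recursion of [6, 7]. For a policy $\pi$, set $V_T=\alpha c_T$ and
$$
\begin{aligned}
\mathcal Q_t(x,u)&=\alpha c_t(x,u)-2\log\mathbb E\,e^{-V_{t+1}(A_tx+B_tu+a_t+\eta_t)/2},\\
V_t(x)&=-2\log\mathbb E_{u\sim\pi_t(\cdot\mid x)}\,e^{-\mathcal Q_t(x,u)/2}.
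\end{aligned}
$$
Then $V_0(x_0)=\Phi_\pi(\alpha)$. By Gaussian integration, these functions are nonnegative quadratic polynomials, and hence convex. Their coefficients are continuous in $\alpha$ and in the policy parameters, including at singular $\Sigma_t$. The function $\mathcal Q_t$ involves only the policy after time $t$. By (A1),
$$
\mathcal Q_t(x,u)=|u-g_t(x)|^2_{H_t}+(\text{a function of }x),\qquad H_t\succeq\alpha F_t^\top\Theta F_t\succ0, \tag{7}
$$
with $g_t$ affine.

Replacing the second line of the recursion by $V^*_t(x)=\min_u\mathcal Q^*_t(x,u)$ defines the optimal functions. They satisfy $V_t^*\le V_t$ and $\mathcal Q^*_t\le\mathcal Q_t$ for every policy. The minimizing input is an affine state feedback $\pi_\alpha$. By backward induction it is optimal among all causal policies, including those that observe past disturbances or randomize.

## B Derivation of the Guarantee

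### B.1 Spectral Form of the Optimal Likelihood (Lemma 1)

For $G\succeq0$ and $s>0$, let $\#_G(s)$ be the number of eigenvalues of $G$ above $s$. Then
$$
\log\det(I+\alpha G)=\int_0^\infty\frac{\alpha}{1+\alpha s}\,\#_G(s)\,ds,\qquad \int_0^\infty\#_G(s)\,ds=\operatorname{tr}G.
$$
Also, $\alpha y^\top(I+\alpha G)^{-1}y$ is the transform of a measure of mass $|y|^2$ carried by the eigenvalues of $G$. Applying both facts to (5) proves the claim for $\Phi_\pi$, with $\bar s=\|\Sigma_r\|$.

**Parametrizing the policies.** Generate the disturbances from $p=Td_x$ independent standard normal scalars $\xi_1,\dots,\xi_p$, in chronological order. With $u$ the stacked input,
$$
r=d_0+Mu+\sum_{j=1}^pd_j\xi_j .
$$
The matrix $M$ is block triangular, and injective by (A1).

Let $U_0$ be the range of $M$. For $j\ge1$, let $U_j$ be the span of the columns of $M$ belonging to inputs that may react to $\xi_j$. In the open-loop class, $U_j=\{0\}$ for $j\ge1$. In both classes $U_0\supseteq U_1\supseteq\dots\supseteq U_p$. Let $\Pi_j$ be the orthogonal projection onto $U_j^\perp$.

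Deterministic affine disturbance feedback produces exactly the residuals
$$
r=l_0+\sum_{j=1}^pl_j\xi_j,\qquad l_j\in d_j+U_j,
$$
where the $l_j$ can be chosen independently. We may minimize over these residuals. Indeed, a randomized policy is a mixture of them, and in the closed-loop class the causal optima of both $\Phi$ and $J$ are attained by affine state feedback. Since $J=\sum_{j\ge0}|l_j|^2$, we have $J^*=\sum_{j\ge0}|\Pi_jd_j|^2$.

**Minimizing $\Phi$.** Put $\Omega_j=I+\alpha\sum_{k>j}l_kl_k^\top$. By (5) and the matrix determinant lemma,
$$
\Phi=\alpha\,l_0^\top\Omega_0^{-1}l_0+\sum_{j=1}^p\log\big(1+\alpha\,l_j^\top\Omega_j^{-1}l_j\big).
$$
Define the policy-independent matrices
$$
G_j=\sum_{k>j}\Pi_jd_kd_k^\top\Pi_j\quad(0\le j\le p),\qquad S_j=G_j+\Pi_jd_jd_j^\top\Pi_j\quad(1\le j\le p).
$$
For $k>j$, nestedness gives $\Pi_jl_k=\Pi_jd_k$. The compression of $\Omega_j$ to $U_j^\perp$ is therefore $I+\alpha G_j$. Minimizing a positive definite form under the constraint $\Pi_jl_j=\Pi_jd_j$ gives
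$$
l_j^\top\Omega_j^{-1}l_j\ge(\Pi_jd_j)^\top(I+\alpha G_j)^{-1}\Pi_jd_j,
$$
with equality at exactly one $l_j$ once $l_{j+1},\dots,l_p$ are fixed.

Choosing $l_p,\dots,l_0$ in this order attains all these bounds together, and in only one way. A randomized minimizer must produce this same residual for almost every value of its randomization. All minimizers therefore have the same true cost, and
$$
f(\alpha)=\alpha(\Pi_0d_0)^\top(I+\alpha G_0)^{-1}\Pi_0d_0+\sum_{j=1}^p\log\frac{\det(I+\alpha S_j)}{\det(I+\alpha G_j)}. \tag{8}
$$

**The measure is gapless.** By (8), $f$ is the transform of
$$
\mu=\mu_0+N(s)\,ds,\qquad N=\sum_{j=1}^p(\#_{S_j}-\#_{G_j}), \tag{9}
$$
where $\mu_0$ has mass $|\Pi_0d_0|^2$ and is carried by the eigenvalues of $G_0$. The total mass is $\sum_{j\ge0}|\Pi_jd_j|^2=J^*$.

We use eigenvalue interlacing twice. Since $S_j-G_j$ is positive semidefinite of rank at most one, $0\le\#_{S_j}-\#_{G_j}\le1$. Since $G_{j-1}=\Pi_{j-1}S_j\Pi_{j-1}$, also $\#_{G_{j-1}}\le\#_{S_j}$. As $G_p=0$, we can regroup the sum around any index $k$:
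$$
N=\sum_{j<k}(\#_{S_j}-\#_{G_j})+\#_{S_k}+\sum_{j>k}(\#_{S_j}-\#_{G_{j-1}})\ \ge\ \#_{S_k}.
$$
Let $\bar s=\max_k\|S_k\|$. Then $N\ge1$ on $(0,\bar s)$, $N=0$ beyond $\bar s$, and $\|G_0\|\le\|S_1\|\le\bar s$. So $\mu$ is gapless. ∎

### B.2 Comparison of Tangent Transforms (Lemma 2)

Let $\omega$ be the image of $\alpha(1+\alpha s)^{-2}\mu(ds)$ under $\lambda=\alpha s$. It is supported on $[0,\bar\lambda]$, where $\bar\lambda=\alpha\bar s$, and on that interval
$$
\omega=(1+\lambda)^{-2}d\lambda+\kappa,\qquad\kappa\ge0. \tag{10}
$$
Its moments are
$$
\int d\omega=\nu,\qquad \varphi:=\int(1+\lambda)\,d\omega=\hat\mu(\alpha),\qquad W:=\int(1+\lambda)^2d\omega=\alpha\cdot\operatorname{mass}(\mu).
$$
Define $\tilde\omega$ and $\tilde W$ from $\tilde\mu$ in the same way. Tangency means that $\omega$ and $\tilde\omega$ share $\nu$ and $\varphi$. Put $X=1+\bar\lambda$. The first term of (10) has mass $\beta=1-1/X$, so $\beta\le\nu$ and $\beta<1$.

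**Part 1.** Differentiating under the integral gives
$$
\alpha\frac{d}{d\alpha}\big(\alpha\hat\mu'(\alpha)\big)=\int\frac{1-\lambda}{1+\lambda}\,d\omega .
$$
The first term of (10) contributes $\beta(1-\beta)$. The integrand is at least $1-2\beta$, and $\kappa$ has mass $\nu-\beta$. The integral is therefore at least
$$
\beta(1-\beta)+(\nu-\beta)(1-2\beta)=(\nu-\beta)^2+\nu(1-\nu)>0.
$$

**Part 2 for $\nu=1$.** Here $\kappa$ has mass $1/X$. Write $y=1+\lambda\in[1,X]$ and $\theta=\int y\,d\kappa\in(0,1]$. Then
$$
\varphi=\log X+\theta,\qquad W=X-1+\int y^2d\kappa .
$$
Cauchy–Schwarz gives $\int y^2d\kappa\ge X\theta^2$. The function $(1+\theta^2)e^{-\theta}$ has derivative $-(1-\theta)^2e^{-\theta}\le0$, so
$$
W\ge e^\varphi(1+\theta^2)e^{-\theta}-1\ge\tfrac2e\,e^\varphi-1. \tag{11}
$$
In the other direction, $y^2\le(X+1)y-X$ gives $\int y^2d\kappa\le(X+1)\theta-1$. Also $e^\varphi=Xe^\theta\ge X(1+\theta)+\theta^2/2$. Hence
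$$
W\le X(1+\theta)+\theta-2\le e^\varphi-\tfrac12\theta^2+\theta-2\le e^\varphi-\tfrac32. \tag{12}
$$
Neither final bound depends on $X$. Applying (12) to $\tilde\omega$ and (11) to $\omega$ gives
$$
\tilde W\le e^\varphi-\tfrac32<e^\varphi-\tfrac e2\le\tfrac e2W.
$$

**The bound $e/2$ for $\nu<1$.** Push $\omega$ forward under $\lambda'=\lambda/\nu$ and divide it by $\nu$. The result $\omega'$ has mass one. On $[0,\bar\lambda/\nu]$ it dominates $(1+\nu\lambda')^{-2}d\lambda'\ge(1+\lambda')^{-2}d\lambda'$, so it has the form (10). Treat $\tilde\omega$ likewise. The two new measures share their mass and first moment, so the previous case gives
$$
\int\lambda'^2\,d(\tilde\omega'-\omega')\le\big(\tfrac e2-1\big)\int(1+\lambda')^2d\omega'.
$$
Multiplying by $\nu^3$ yields
$$
\tilde W-W=\int\lambda^2\,d(\tilde\omega-\omega)\le\big(\tfrac e2-1\big)\int(\nu+\lambda)^2d\omega\le\big(\tfrac e2-1\big)W.
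$$

**The second bound for $\nu<1$.** The inequality $\beta\le\nu$, applied to $\tilde\omega$, shows that $1+\lambda\le Y:=1/(1-\nu)$ on its support. Cauchy–Schwarz gives $W\ge\varphi^2/\nu$. Therefore
$$
\tilde W\le(Y+1)\varphi-Y\nu\le\frac{(Y+1)^2}{4Y}\,\frac{\varphi^2}{\nu}\le\Big(1+\frac{\nu^2}{4(1-\nu)}\Big)W.\qquad∎
$$

### B.3 Convergence of the Iteration (Lemma 3)

**Ascent.** Write $\ell_i=\ell(\pi^i,\alpha_i)$, $y_i=\alpha_i/\alpha_{i+1}$, and
$$
D_i=\sum_t\mathbb E_{q_i}\,\mathrm{KL}\big(\pi_t^{i+1}(\cdot\mid x_t)\,\|\,\pi_t^i(\cdot\mid x_t)\big).
$$
Since $\pi^{i+1}_t$ is a conditional or a marginal of $q_i$, we have $D_i=\mathbb E_{q_i}\log(p_{\pi^{i+1}}/p_{\pi^i})$. Jensen's inequality under $q_i$ gives
$$
\begin{aligned}
\ell_{i+1}-\ell_i&\ge2D_i-\nu\log y_i-(\alpha_{i+1}-\alpha_i)\,\mathbb E_{q_i}[C]\\
&\ge2D_i+\nu(y_i-1-\log y_i)\ \ge\ 0.
\end{aligned}
$$
The second line holds because $\alpha_{i+1}$ lies between $\alpha_i$ and $\nu/\mathbb E_{q_i}[C]$.

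By (A2), $\alpha_i\le\max\{\alpha_0,\nu/c_{\min}\}$. Also $\ell_0\le\ell_i\le\nu\log\alpha_i$. So the $\alpha_i$ stay in a compact subset of $(0,\infty)$ and $\ell_i$ converges. It follows that $\sum_iD_i<\infty$ and $y_i\to1$. Any clipping is therefore eventually inactive, and
$$
\alpha_i\,\mathbb E_{q_i}[C]\to\nu. \tag{13}
$$

Below, $\Lambda^i$ and $m^i$ are the precision and mean of $\pi^i$, and $b_1,b_2,b_3$ are positive constants independent of $i$.

**Closed-loop updates.** The Markov property gives $q_i(u_t\mid x_t)\propto\pi^i_t(u_t\mid x_t)\,e^{-\mathcal Q^i_t(x_t,u_t)/2}$. We use this version of the conditional for all $x_t$. By (7),
$$
\Lambda_t^{i+1}=\Lambda_t^i+H_t^i,\qquad \Lambda_t^{i+1}m_t^{i+1}(x)=\Lambda_t^im_t^i(x)+H_t^ig_t^i(x).
$$
Suppose the policy parameters after time $t$ are bounded in $i$. Then $g_t^i$ has bounded coefficients and $b_1I\preceq H_t^i\preceq b_2I$. Summing the recursions shows that every eigenvalue of $\Lambda^i_t$ is of order $i$, and that $m_t^i$ has bounded coefficients. By backward induction this holds for every $t$.

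**Open-loop updates.** Integrating out the noise with (5) shows that the posterior of the stacked input is proportional to $\pi^i(u)\exp(-\frac12|u-g^i|^2_{H^i})$. Here $g^i$ is the optimal input sequence at temperature $\alpha_i$, which is continuous in $\alpha_i$, and
$$
H^i=\alpha_iM^\top\Big(I+\alpha_i\sum_{j\ge1}d_jd_j^\top\Big)^{-1}M,\qquad b_1I\preceq H^i\preceq b_2I.
$$
Take the inequalities $\Lambda^i+b_1I\preceq\Lambda^i+H^i\preceq\Lambda^i+b_2I$, invert them, keep the diagonal blocks, and invert again. This gives $\Lambda^i+b_1I\preceq\Lambda^{i+1}\preceq\Lambda^i+b_2I$, so the eigenvalues of $\Lambda^i$ are again of order $i$.

The values $\Phi_{\pi^i}(\alpha_i)=\nu\log\alpha_i-\ell_i$ are bounded. The first inequality in (4), which does not involve $\nu$, then bounds $J(\pi^i)$. As $M$ is injective, the means $m^i$ are bounded.

**A stationary limit point.** In both classes the mean moves by $(\Lambda^i+H^i)^{-1}H^i(g^i-m^i)$. The Gaussian KL divergence is at least $\frac12|m^{i+1}-m^i|^2_{\Lambda^i}$, so for $i\ge1$,
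$$
D_i\ge\frac{b_3}{i}\,\Delta_i,\qquad \Delta_i=\sum_t\mathbb E_{q_i}|g^i_t-m^i_t|^2 .
$$
Since $\sum D_i$ converges and $\sum1/i$ diverges, $\Delta_i\to0$ along a subsequence. Pass to a further subsequence that converges to some $(\bar\pi,\bar\alpha)$. The policy $\bar\pi$ is deterministic, because $\Lambda^i\to\infty$. By continuity, $\bar g_t=\bar m_t$ almost surely under the limiting posterior, and hence under the equivalent law $p_{\bar\pi}$.

In the open-loop class, this says that $\bar\pi$ minimizes $\Phi_\pi(\bar\alpha)$.

In the closed-loop class, we show by backward induction that $\bar V_t(x_t)=V^*_t(x_t)$ almost surely under $\bar\pi$. This is clear at $t=T$. If it holds at $t+1$, the nonnegative function $\bar{\mathcal Q}_t-\mathcal Q^*_t$ vanishes at $(x_t,u_t)$ almost surely, and so does its gradient. At that point $\nabla_u\bar{\mathcal Q}_t=0$, since $u_t=\bar g_t(x_t)$. So $u_t$ minimizes the convex function $\mathcal Q_t^*(x_t,\cdot)$, and the claim follows at $t$.

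In both classes, then, $\Phi_{\bar\pi}(\bar\alpha)=f(\bar\alpha)$. Equations (3) and (13) give $n(\bar\alpha)=\nu$.

**The whole sequence.** The derivative of $\nu\log\alpha-f(\alpha)$ is $(\nu-n(\alpha))/\alpha$. It is positive near zero and negative near infinity. If $\bar\alpha$ is its only zero, then $\bar\alpha$ is the unique maximizer, and the monotone sequence $\ell_i$ converges to the global maximum of $\ell$.

Every limit point of the bounded iterates attains that maximum. It therefore has temperature $\bar\alpha$ and minimizes $\Phi_\pi(\bar\alpha)$. By Lemma 1 its true cost is $J(\pi_{\bar\alpha})$. ∎

## C Details of the Worst-Case Results

### C.1 A Family of Scalar Integrators

Fix $L\ge1$, $c>0$, and increasing sequences $1=w_0<\dots<w_L$ and $1=h_0<\dots<h_L$. Put $w_{-1}=0$ and $T=L+1$. Consider
$$
x_0=0,\qquad x_{t+1}=x_t+B_tu_t+\eta_t,\qquad C=c+\sum_{t<T}u_t^2+x_T^2,
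$$
with $B_0=0$ and
$$
B_{T-k}^2=h_k-h_{k-1}\quad(1\le k\le L),\qquad \operatorname{Var}\eta_{T-1-k}=w_k-w_{k-1}\quad(0\le k\le L).
$$
The constant $c$ comes from an observed coordinate with fixed residual $\sqrt c$ at time zero. So (A1) and (A2) hold.

In the recursion of Appendix A, $V^*_{T-k}(x)=\alpha x^2/(h_k+\alpha w_{k-1})$ plus a constant. To check this, note that averaging over $\eta_{T-1-k}$ changes the denominator to $h_k+\alpha w_k$ and adds the logarithm of the ratio of the two denominators. Minimizing over the input then replaces $h_k$ by $h_{k+1}$, for $k<L$. Thus
$$
K_{T-k}=-\frac{B_{T-k}}{h_k+\alpha w_{k-1}},\qquad f(\alpha)=\alpha c+\sum_{k=0}^L\log\frac{h_k+\alpha w_k}{h_k+\alpha w_{k-1}} .
$$
The gains do not depend on $c$ and vanish as $\alpha\to\infty$. Therefore
$$
J^*=f'(0)=c+\sum_{k=0}^L\frac{w_k-w_{k-1}}{h_k},\qquad J(\pi_\alpha)-c\to w_L\quad\text{as }\alpha\to\infty. \tag{14}
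$$
Write $n(\alpha)=\alpha c+n_0(\alpha)$, where $n_0$ does not depend on $c$.

### C.2 Proof of Theorem 2

**The count $\nu=1$.** Take $h_k=w_k=(1+1/L)^k$. Differentiating $f$ gives
$$
n_0(\alpha)=\frac{\alpha}{1+\alpha}\Big(1+\frac1{1+1/L+\alpha}\Big)<\frac{\alpha}{1+\alpha}\Big(1+\frac1\alpha\Big)=1 .
$$
So $n_0$ is bounded away from one on bounded intervals, and the unique self-consistent temperature tends to infinity as $c\to0$. By (14),
$$
\frac{J(\pi_{\alpha^*})}{J^*}\to\frac{(1+1/L)^L}{1+L/(L+1)}\qquad\text{as }c\to0 .
$$
The right side tends to $e/2$ as $L\to\infty$. Together with Theorem 1, this gives $\rho(1)=e/2$.

**Counts $\nu>1$.** Let $\varepsilon=(\nu-1)/8$ and $w_k=(1+\varepsilon)^k$, and let $h_k=2^kw_{k-1}$ for $k\ge1$. With $y_k=\alpha2^{-k}$,
$$
n_0(\alpha)=\frac\alpha{1+\alpha}+\sum_{k=1}^L\frac{\varepsilon y_k}{(1+y_k)(1+(1+\varepsilon)y_k)}\le1+\varepsilon\sum_{k=1}^L\min\{y_k,y_k^{-1}\}\le1+4\varepsilon .
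$$
Every self-consistent temperature therefore satisfies $\alpha c\ge4\varepsilon$.

Since $n_0$ is a bounded rational function on $(0,\infty)$, we have $\alpha n_0'(\alpha)\to0$ as $\alpha\to\infty$. For small $c$, it follows that $\alpha n'=\alpha c+\alpha n_0'>0$ at every solution of $n=\nu$. The solution is then unique, and by Lemma 3 EM converges to it from every initialization.

As $c\to0$ this solution diverges. By (14) the limiting cost tends to $(1+\varepsilon)^L$, while $J^*\le c+1+\varepsilon$. Since $L$ is arbitrary, $\rho(\nu)=\infty$.

**The bound $1+\nu^2/150$.** Let $\nu\le1$. Take one step, $x_1=x_0+u_0+\eta_0$, with $\operatorname{Var}\eta_0=v$ and $C=c+u_0^2+x_1^2$. Then $\pi_\alpha$ applies $u_0=-x_0/(2+\alpha v)$, and
$$
f(\alpha)=\alpha c+\log(1+\alpha v)+\frac{\alpha x_0^2}{2+\alpha v}.
$$
Choose the parameters so that $c=v/(1+v)=2x_0^2/(2+v)^2=\nu/3$. Then $n(1)=\nu$, so $\alpha^*=1$, and $\nu/3\le v\le\nu/2$. Hence
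$$
J(\pi_1)-J^*=2\Big(\frac{x_0}2-\frac{x_0}{2+v}\Big)^2=\frac{\nu v^2}{12}\ge\frac{\nu^3}{108},\qquad J^*=c+v+\frac{x_0^2}2\le\frac{65}{48}\,\nu .
$$
The ratio is at least $1+\nu^2/150$. ∎

### C.3 Proof of Theorem 3

A fixed stabilizing gain shows that $J^*=O(T)$. It also shows that the optimal noise-free cost, which equals $|\Pi_0d_0|^2$, is at most a constant $\bar c$ independent of $T$.

**The temperature.** In (9) we have $N\le p=Td_x$, and $\int_0^\infty\alpha(1+\alpha s)^{-2}ds=1$. Therefore
$$
n(\alpha)=\int\frac{\alpha}{(1+\alpha s)^2}\,\mu(ds)\le Td_x+\alpha\bar c .
$$
If $n(\alpha)=\nu\ge T(d_x+d_u)$, then $\alpha\ge Td_u/\bar c$.

**The gains.** In Appendix A, $V_t^*(x)=\alpha x^\top P_tx$ plus a constant, with $P_t\succeq Q$. The minimizing gain is
$$
K_t=-R^{-1}B^\top\big(P_{t+1}^{-1}+\alpha\Sigma_\eta+BR^{-1}B^\top\big)^{-1}A .
$$
Thus $\|K_t\|\le\|R^{-1}B^\top\|\,\|A\|/(\alpha\lambda_{\min}(\Sigma_\eta))=O(1/T)$, uniformly in $t$ and over all self-consistent temperatures.

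**The cost.** Choose $\gamma_1$ strictly between $\gamma$ and the spectral radius of $A$, and different from the modulus of every eigenvalue. Split $x=x_++x_-$ along the invariant subspaces for the eigenvalues of modulus above and below $\gamma_1$. These subspaces carry Euclidean norms for which $|Ax_+|>\gamma_1|x_+|$ and $|Ax_-|<\gamma_1|x_-|$ on nonzero vectors.

Put $\chi(x)=|x_+|^2-|x_-|^2$. The form $\chi(Ax)-\gamma_1^2\chi(x)$ is positive definite, and remains so under small perturbations of $A$. For large $T$, we therefore have $\chi((A+BK_t)x)\ge\gamma_1^2\chi(x)$ for all $t$ and $x$.

Apply this repeatedly to a fixed vector with $\chi>0$. The product $\Psi=(A+BK_{T-1})\cdots(A+BK_1)$ then satisfies $\|\Psi\|^2\ge b'\gamma_1^{2T}$, with $b'>0$ independent of $T$. Keeping only the contribution of $\eta_0$ to the terminal cost,
$$
J(\pi_\alpha)\ge\operatorname{tr}\big(Q\Psi\Sigma_\eta\Psi^\top\big)\ge\lambda_{\min}(Q)\,\lambda_{\min}(\Sigma_\eta)\,b'\gamma_1^{2T}\ge\gamma^{2T}
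$$
for all large $T$. By Lemma 3, a subsequence of $J(\pi^i)$ converges to the cost of a self-consistent controller, which gives the statement about the iterates. ∎
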